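\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lp}{\underline{p}}

\title{Calibration of Bayesian Resampling Tests\\ in Singular Learning Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\maketitle

\begin{abstract}
Mixture models and neural networks are singular: their parameters are not identifiable, and their Fisher information degenerates.
The fit of a model can be tested with an arbitrary statistic if one can generate copies of the data that are exchangeable with the original under every parameter.
A recent method generates such copies conditionally on $B$ draws from the posterior distribution.
However, it has not been known how many draws a singular model requires, or whether the test stays calibrated near the singularities.
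The present paper studies these questions for compact analytic models.
At every fixed true parameter, the calibration error is at most $B^{-1/2}$, up to logarithmic factors in $B$, for all sample sizes $n$.
In the worst case, ordinary priors can fail.
For the two-component Gaussian mixture with a $\mathrm{Beta}(\eta,\eta)$ prior and $\eta>1/2$, there is a sharp threshold at $B=n^{(2\eta-1)/4}$, below which the type I error can tend to one.
We then construct, for every compact analytic model, a prior under which the rate $B^{-1/2}$ holds uniformly in the parameter and in $n$, again up to logarithms.
The exponent $1/2$ cannot be improved, and no local power is lost relative to any asymptotically exchangeable resampling method.
\\
{\it keywords:} Singular models, Goodness-of-fit test, Approximate sufficiency, Free energy, Phase transition
\end{abstract}

\section{Introduction}
Learning models with hidden structure, such as mixtures, low-rank models and neural networks, can express one distribution by many parameters.
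This happens, for example, when a component or a hidden unit is unnecessary.
Such models are called singular \citep{Watanabe09}.
After fitting one, we often wish to test whether it explains the data, using a statistic that may itself be produced by a learning algorithm.
The null distribution of the statistic depends on the unknown parameter, and the difficulty is to obtain a p-value that is calibrated, that is, uniformly distributed under the model.

The usual tools do not provide such a p-value.
At singularities, the likelihood ratio need not have a chi-square limit \citep{Drton09}, and the parametric bootstrap can fail \citep{DrtonWilliams11}.
Posterior predictive p-values are not calibrated in general, even in regular models \citep{Robins00}.
Universal inference \citep{Wasserman20} needs no regularity, but it is conservative and prescribes the form of the statistic.

Another approach is to resample the data conditionally on an approximately sufficient statistic.
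\citet{BarberJanson22} condition on a perturbed maximum-likelihood estimator and obtain calibration for all test statistics at once.
They assume conditions like those for asymptotic normality, and they leave models with latent variables for future work.
The extension of \citet{ZhuBarber23} allows constraints and penalties, but it still requires a nondegenerate optimum.
To avoid this requirement, \citet{Bhaduri25} condition on $B$ posterior draws.
Their method, named aCSS-B, is defined for any model, and it performs well in experiments with mixtures and low-rank matrices.

On the other hand, its accuracy in singular models has remained undetermined.
The error bound of \citet{Bhaduri25} involves the chi-square divergence between two posterior distributions.
To our knowledge, this quantity has not been evaluated in singular models, and no guarantee that is uniform in the parameter is available for them.
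Taking $B$ very large is not a solution, because the draws then reveal the data and the test loses its power.
The question is therefore whether a number of draws that does not grow with the sample size $n$ is enough.

The present paper answers this question for compact analytic models.
We obtain the following results:
\begin{enumerate}
\item With an ordinary prior and a fixed true parameter, the error is at most $B^{-1/2}$, up to logarithmic factors in $B$, for all $n$.
\item This does not hold uniformly in the parameter. For the two-component Gaussian mixture, we find the order of the necessary number of draws; it is $n^{1/4}$ for the uniform prior.
\item For every compact analytic model, a suitable prior makes the first bound uniform, with no loss of local power relative to any asymptotically exchangeable method.
\end{enumerate}

Section \ref{sec:model} fixes the notation and gives two examples.
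Section \ref{sec:method} describes the resampling method and its error function.
The theorems are stated in Section \ref{sec:analysis}, and Section \ref{sec:dis} discusses the threshold, a lower bound and the limitations.
All proofs are collected in the appendix.

\section{Model Expression and Singularities}
\label{sec:model}
\subsection{Notation for the Model and the Prior}
Let $p_w(x)$ be a positive probability density with parameter $w\in W\subset R^d$.
The data $X=(x_1,\dots,x_n)$ have the density $p_w^n(X)=\prod_i p_w(x_i)$.
For a finite signed measure $\nu$ on $W$, we put
\begin{align*}
Z_\nu(X)=\int p_w^n(X)\,\nu(dw).
\end{align*}
The prior is a probability measure $\varphi$, the marginal likelihood is $Z=Z_\varphi$, and the posterior is $\pi_X(dw)=p_w^n(X)\varphi(dw)/Z(X)$.

We write $\TV$ for the total variation distance, which is half of the $L^1$ distance, and $\KL$ for the Kullback--Leibler divergence.
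The Hellinger distance is given by $h(w,w')^2=\int(\sqrt{p_w}-\sqrt{p_{w'}})^2dx$.
Throughout the paper,
\begin{align*}
r=n^{-1/2},\qquad V_w(\rho)=\varphi\{w':h(w,w')\le\rho\},\qquad
\bar Z_n(w)=\int e^{-nh(w,w')^2/2}\varphi(dw').
\end{align*}
The function $-\ln\bar Z_n(w)$ is a deterministic version of the free energy.
Positive constants $C$ and $c$ may change from line to line and never depend on $n$ or $B$.
The symbol $\asymp$ means that the ratio of the two sides lies between two such constants.

\subsection{Examples of Singular Models}
\begin{example}[Gaussian mixture]
\label{ex:mix}
Let $\mathcal N(x|b)$ be the Gaussian density with mean $b$ and unit variance.
For $w=(\mu,a,\Delta)\in[-1,1]\times[0,1]\times[0,1]$, define
\begin{align*}
p_w(x)=a\,\mathcal N(x|\mu+(1-a)\Delta)+(1-a)\,\mathcal N(x|\mu-a\Delta).
\end{align*}
In the prior, the mean $\mu$ and the separation $\Delta$ are uniform, the mixing ratio $a$ follows $\mathrm{Beta}(\eta,\eta)$ with $\eta>0$, and the three are independent.
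\end{example}
This model can express a single Gaussian in two ways: by merging the components ($\Delta=0$), or by emptying one of them ($a=0$ or $a=1$).

\begin{example}[Rank-one tensor]
\label{ex:tensor}
The observation $x\in R^{2^K}$ is Gaussian with identity covariance and mean $b_1\otimes\dots\otimes b_K$, where each $b_i$ lies in the unit disc of $R^2$.
The dimension of the parameter is $d=2K$.
\end{example}

\section{The Bayes Resampling and Its Error Function}
\label{sec:method}
The method of \citet{Bhaduri25}, which we call the Bayes resampling, first takes independent draws $S=(w_1,\dots,w_B)$ from $\pi_X$.
Let $P_w$ be the joint law of $(X,S)$ when $w$ is true, and let $P_\varphi=\int P_w\varphi(dw)$.
The corresponding expectations are $E_w$ and $E_\varphi$.
The method then generates $L$ independent copies of the data from $P_\varphi(\cdot|S)$, whose density is proportional to
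\begin{align*}
Z(X)^{1-B}\prod_{b=1}^B p_{w_b}^n(X).
\end{align*}
For a statistic $t$, the values on the data and on the copies are ranked from the largest, with ties broken at random.
The p-value is the rank of the data divided by $L+1$.
It is a Monte Carlo form of the conditional predictive p-value of \citet{BayarriBerger00}.

Exactly exchangeable copies would be obtained from the unknown law $P_w(\cdot|S)$.
We thus define the error function by
\begin{align*}
D_{n,B}(w)=E_w\Big[\TV\big(P_w(\cdot|S),P_\varphi(\cdot|S)\big)\Big]=\TV(P_w,Q_w),
\end{align*}
where, under $Q_w$, $S$ has the same law as under $P_w$ and $X$ follows $P_\varphi(\cdot|S)$.
The data and the copies are exchangeable under $Q_w$.
Hence, for every statistic and every level $\alpha$ that is a multiple of $1/(L+1)$,
\begin{align}
\big|P_w(\text{p-value}\le\alpha)-\alpha\big|\le D_{n,B}(w).\label{eq:calib}
\end{align}
The same bound holds for $L=\infty$, by which we mean the randomized test whose critical value is the upper $\alpha$-quantile of $t$ under $P_\varphi(\cdot|S)$.

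With $\Lambda_w=p_w^n/Z$, the two laws have the densities
\begin{align}
\frac{dP_w}{dP_\varphi}=\Lambda_w,\qquad \frac{dQ_w}{dP_\varphi}=E_\varphi[\Lambda_w|S].\label{eq:dens}
\end{align}
If $X$ is regarded as a latent variable and $S$ as the observation, this is the decomposition into complete-data and incomplete-data free energies used by \citet{Yamazaki14,Yamazaki15}.
It gives the following bound.
\begin{lemma}
\label{lem:weight}
For every bounded measurable function $f$ on $W$,
\begin{align*}
D_{n,B}(w)\le\|p_w^n-Z_{f\varphi}\|_1+\frac1{\sqrt B}\int\sqrt{Z_{f^2\varphi}\,Z}\,dX.
\end{align*}
\end{lemma}
When $f\varphi$ is a probability measure, this is a variant of Theorem 3.1 of \citet{Bhaduri25}.
We allow $f$ to change its sign, so that the first term can be made exponentially small at a polynomial cost in the second.

\section{Analysis of the Calibration Error}
\label{sec:analysis}
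This section states the main results.
We use two conditions.
\begin{description}
\item[(A1)] The set $W$ is compact, is the closure of its interior, and is defined by finitely many analytic inequalities in a connected open set $\tilde W\subset R^d$.
There is a function $\lp>0$ such that $p_w\ge\lp$ for all $w\in W$, and $F(w)=p_w/\sqrt{\lp}$ extends to a nonconstant analytic map from $\tilde W$ to $L^2(dx)$.
\item[(A2)] The prior has a density on $W$ that lies between two positive multiples of $\prod_j|\psi_j(w)|^{\eta_j}$, for finitely many nonzero analytic functions $\psi_j$ on $\tilde W$ and real numbers $\eta_j$.
\end{description}
Neither identifiability nor a positive definite Fisher matrix is required.
Gaussian mixtures with any number of components, a known common covariance and means in a box satisfy (A1).
Indeed, for identity covariance we may take $\lp=e^{-|x|^2/2-C|x|-C}$.
Then $F(w)(x)$ is holomorphic in $w$ and, on bounded complex sets, is dominated by a function in $L^2$.
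The same argument applies to Example \ref{ex:tensor}.
It also applies to neural networks with weights in a box, analytic activations, Gaussian or softmax outputs, and a known input distribution of bounded support.
Condition (A2) includes all positive continuous densities and all Dirichlet priors.

The next lemma reduces the error to a difference of two free energies.
\begin{lemma}
\label{lem:free}
Assume (A1). There is a constant $C$, depending only on the model, such that for every prior, every $w$, and every bounded measurable $f$ that vanishes outside $\{h(w,\cdot)\le2r\}$,
\begin{align*}
D_{n,B}(w)\le\|p_w^n-Z_{f\varphi}\|_1+C\bigg(\frac{\bar Z_n(w)\int f^2d\varphi}{B}\bigg)^{1/2}.
\end{align*}
In particular, for $0<\delta\le1$,
\begin{align}
D_{n,B}(w)\le2\delta+C\bigg(\frac{\bar Z_n(w)}{B\,V_w(\delta r)}\bigg)^{1/2}.\label{eq:ball}
\end{align}
\end{lemma}
Under (A2), both $-\ln\bar Z_n(w)$ and $-\ln V_w(\delta r)$ grow like $\ln n$, with a coefficient that is unknown for most singular models.
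Only their difference enters the bound, and at a fixed parameter it is bounded.

\begin{theorem}
\label{th:fixed}
Assume (A1) and (A2). For every $w^*\in W$, there are constants $C$ and $\gamma$ such that, for all $n\ge1$ and $B\ge2$,
\begin{align*}
D_{n,B}(w^*)\le C\frac{(\ln B)^\gamma}{\sqrt B}.
\end{align*}
\end{theorem}

The constants depend on $w^*$.
Since the size of a test is a supremum over the null hypothesis, we must also consider parameters that approach a singularity as $n$ grows.
There the answer is different.
\begin{theorem}
\label{th:threshold}
In Example \ref{ex:mix}, let $n\ge2$ and
\begin{align*}
B_n^*=\begin{cases}1&\eta<1/2,\\ \ln n&\eta=1/2,\\ n^{(2\eta-1)/4}&\eta>1/2.\end{cases}
\end{align*}
(i) For all $n$ and $B$, we have $\sup_wD_{n,B}(w)\le C(B_n^*/B)^c$.

\noindent
(ii) Suppose that $B\to\infty$ and $B/B_n^*\to0$. Then $\sup_wD_{n,B}(w)\to1$.
Moreover, there is an integer $m$, depending only on $\eta$, such that the test with the statistic $\sum_iH_m(x_i)$, where $H_m$ is the Hermite polynomial of degree $m$, satisfies for every fixed $L$
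\begin{align*}
\sup_{w\in W}P_w\bigg(\text{p-value}=\frac1{L+1}\bigg)\to1.
\end{align*}
\end{theorem}

The following theorem shows that this failure can always be removed by the choice of the prior.
\begin{theorem}
\label{th:uniform}
Assume (A1). There is a constant $C$, depending only on the model, such that for every $n\ge1$ and $B\ge2$ some finitely supported prior satisfies
\begin{align*}
\sup_{w\in W}D_{n,B}(w)\le C\frac{(\ln B)^{2d+1}}{\sqrt B}.
\end{align*}
\end{theorem}
The supremum is over the whole of $W$, including the parameters outside the support of the prior.
By Eq.~\ref{eq:calib}, a number of draws of order $\epsilon^{-2}\ln^{4d+2}(1/\epsilon)$ calibrates every statistic to accuracy $\epsilon$, at every parameter and every sample size.

Calibration alone could be achieved by copies that are equal to the data, so the power must also be examined.
We call a resampling method \emph{asymptotically exchangeable} if, for some $\delta_n\to0$ and every $w\in W$, the joint law of the data and the copies is within total variation $\delta_n$ of an exchangeable law.
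The number of copies may depend on $n$.
\begin{theorem}
\label{th:power}
Assume (A1), and fix $B\ge2$ and $\alpha\in(0,1)$.
Either let the prior satisfy (A2) and let $w_n^*=w^*$ be fixed, or let the prior be the one constructed for Theorem \ref{th:uniform} and let $w_n^*\in W$ be arbitrary.
Let $q_n$ be densities of $X$ that are contiguous to $p^n_{w_n^*}$.
Consider the level-$\alpha$ test obtained from any asymptotically exchangeable method and any statistic, and let $\Pi_n$ be its power against $q_n$.
Then the level-$\alpha$ Bayes resampling test with $L=\infty$ and $t=q_n/Z$ has power at least $\Pi_n-o(1)$.
\end{theorem}

\section{Discussions}
\label{sec:dis}
\subsection{On the Threshold in Theorem \ref{th:threshold}}
Consider the parameters of Example \ref{ex:mix} within Hellinger distance of order $r$ from a single Gaussian.
Those with nearly merged components have prior mass of order $n^{-3/4}$.
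Those with a nearly empty, distant component have mass of order $n^{-(1+\eta)/2}$.
The resulting transition of the posterior at $\eta=1/2$ is known; see \citet{RousseauMengersen11} and, for these exponents in binomial mixtures, \citet{Yamazaki16}.

For $\eta>1/2$, the threshold $B_n^*$ is the ratio of the two masses.
Its meaning is as follows.
If the true distribution has a distant component of weight $c/\sqrt n$, the draws still lie in the merged area.
The copies then lack that component, and a high moment separates them from the data.
The experiments of \citet{Bhaduri25} use $B=25$ and a $\mathrm{Beta}(2,2)$ prior.
Their components are well separated and have unknown variances, so the theorem does not apply to them directly.
In Example \ref{ex:mix}, however, the same Beta prior has the threshold $n^{3/4}$, while any $\eta<1/2$ removes the dependence on $n$.

The prior in Theorem \ref{th:uniform} depends on $n$ and $B$.
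A single prior is enough if a slower rate is accepted.
By Lemma \ref{lem:geom} in the appendix, the model is a compact doubling metric space under $h$.
Every such space carries a probability measure with $0<V_w(2\rho)\le CV_w(\rho)$ for all $w$ and $\rho$ \citep{VolbergKonyagin88}.
For a prior that induces this measure, Eq.~\ref{eq:ball} gives $\sup_{n,w}D_{n,B}(w)\le CB^{-c}$.

\subsection{The Effect of the Number of Draws and the Dimension}
The next lemma limits what any prior can achieve.
\begin{lemma}
\label{lem:lower}
In Example \ref{ex:tensor}, for every prior and every $B$,
\begin{align*}
\sup_{w\in W}D_{1,B}(w)\ge2^{-8}\big(1+2^{-d/2}B\big)^{-1/2}.
\end{align*}
\end{lemma}
Thus the exponent $1/2$ in Theorem \ref{th:uniform} cannot be improved.
The lemma also shows that a singular model may need a number of draws that is exponential in $d$, so no bound polynomial in $d$ holds under (A1) alone.

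\subsection{Limitations}
The constants come from a resolution of singularities and are not explicit, and we have not optimized the logarithmic factors.
Condition (A1) excludes ReLU networks and mixtures with unrestricted variances.
For ordinary priors, the sharp threshold is proved only in Example \ref{ex:mix}; in other models Eq.~\ref{eq:ball} gives an upper bound.
Theorem \ref{th:power} is a comparison among resampling methods, and it does not claim the power of a test that knows the true parameter.
Finally, we assume exact sampling and do not consider the computational cost.

\section{Conclusion}
We studied goodness-of-fit tests that condition on posterior draws in singular analytic models.
Their calibration error is controlled by a difference of two free energies.
At a fixed parameter this difference is bounded, and the necessary number of draws does not grow with the sample size.
Near a singularity it can diverge, and in the two-component Gaussian mixture it determines a sharp threshold.
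A prior that gives equal mass to the statistically distinguishable parts of the model keeps it bounded everywhere.
This yields uniformly calibrated tests for arbitrary statistics, with a bounded number of draws for each accuracy.

\section*{Appendix}
We first collect the geometric facts, and then prove the lemmas and the theorems.

\subsection*{Preliminaries}
We use simultaneous resolution of singularities in the following form \citep[see][]{Hironaka64,Watanabe09}.
Let $W$ be as in (A1), and let $\Phi\ge0$ be a nonzero analytic function on $\tilde W$.
There are finitely many analytic maps $g$, called charts, defined near $[0,1]^d$, with these properties.
The sets $g([0,1]^d)$ have the union $W$, each $g$ is injective on $(0,1)^d$, and $\Phi(g(u))$ is a monomial $u^{2k}$ times a positive analytic function.
Under (A2), we can also arrange that the prior density at $g(u)$, multiplied by $|\det g'(u)|$, is $\asymp u^\beta$ with all $\beta_i>-1$.
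The multi-indices $k$ and $\beta$ depend on the chart.
This form is obtained by resolving $\Phi$, the $\psi_j$ and the functions defining $W$ together, and keeping the orthants that are mapped into $W$.

Let $\|\cdot\|$ be the norm of $L^2(dx)$.
We apply the resolution to $\|F(w)-F(w^*)\|^2$ on $W$ and to $\|F(w)-F(w')\|^2$ on $W\times W$.
An analytic $L^2$-valued map whose norm is $\asymp|u^k|$ is divisible by $u^k$, because the coefficients of $u_i^j$ with $j<k_i$ vanish in its power series.
We therefore have, as in the standard form of \citet{Watanabe09},
\begin{align}
p_w-p_{w^*}&=u^kA(u)\sqrt{\lp}, & w&=g(u),\quad u\in[0,1]^d,\label{eq:form1}\\
p_w-p_{w'}&=u^kA(u)\sqrt{\lp}, & (w,w')&=g(u),\quad u\in[0,1]^{2d},\label{eq:form2}
\end{align}
in the two cases.
The $L^2$-valued map $A$ does not vanish on the cube, and it is holomorphic and bounded in a complex neighborhood of the cube.
By analytic continuation, $\int A(u)\sqrt{\lp}\,dx=0$ in that neighborhood.

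If a complex $\zeta\in L^2$ satisfies $\int\zeta\sqrt{\lp}\,dx=0$, the Cauchy--Schwarz inequality and $\lp\le p_w$ give
\begin{align}
\big\|(p_w+\zeta\sqrt{\lp})^{\otimes n}\big\|_1
\le\bigg(\int\frac{|p_w+\zeta\sqrt{\lp}|^2}{p_w}dx\bigg)^{n/2}\le e^{n\|\zeta\|^2/2}.\label{eq:product}
\end{align}

\begin{lemma}
\label{lem:geom}
Under (A1), the following hold uniformly in the parameters and the prior.

\noindent(a) $\KL(p_w\|p_{w'})\le\chi^2(p_w\|p_{w'})\le Ch(w,w')^2$.

\noindent(b) There is $d_1$ such that, for $R\ge1$, every Hellinger ball of radius $R\rho$ is the union of at most $CR^{d_1}$ Borel sets of diameter at most $\rho$.

\noindent(c) If $\nu$ is a probability measure on $\{h(w,\cdot)\le Rr\}$, then for every Borel set $E$,
\begin{align*}
\int\sqrt{Z_\nu Z_{1_E\varphi}}\,dX\le C_R\bigg(\int_Ee^{-nh(w,w')^2/2}\varphi(dw')\bigg)^{1/2}.
\end{align*}
\end{lemma}
{\it Proof.}
(a) We have $h^2\le\chi^2\le\|F(w)-F(w')\|^2\le Cu^{2k}$.
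By Eq.~\ref{eq:form2} and compactness, $2h\ge\|p_w-p_{w'}\|_1\ge cu^k$.

(b) If $h(w,w')\le\rho$, then $(F(w)-F(w'))/\rho$ belongs to the union over the charts of the sets $\{yA(u):0\le y\le C,\ u\in[0,1]^{2d}\}$.
This is a fixed compact subset of $L^2$.
Hence every ball is covered by a bounded number of balls of half the radius, and we iterate.

(c) We use the convexity argument of \citet{LeCam86}.
Let two probability measures $\nu$ and $\nu'$ be supported in balls of radii $\rho$ and $\rho'$ whose centers are at distance $s$.
Under $Z_\nu$, the density of $x_i$ given the earlier observations is a mixture of densities in the first ball.
Since $h^2$ is convex, it is within $\rho$ of the center, and likewise for $\nu'$.
Integrating $x_n,\dots,x_1$ in turn gives
$\int\sqrt{Z_\nu Z_{\nu'}}\,dX\le\exp\{-n(s-\rho-\rho')_+^2/2\}$.

For $j\ge1$, split $E\cap\{(j-1)r\le h(w,\cdot)<jr\}$ into at most $Cj^{d_1}$ sets $E_{ji}$ of diameter at most $r$.
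The square root is subadditive, so the integral in (c) is at most
\begin{align*}
\sum_{j,i}\sqrt{\varphi(E_{ji})}\,e^{-(j-R-2)_+^2/2}
\le\bigg(\sum_{j,i}\varphi(E_{ji})e^{-j^2/2}\bigg)^{1/2}
\bigg(\sum_jCj^{d_1}e^{j^2/2-(j-R-2)_+^2}\bigg)^{1/2}.
\end{align*}
The last series converges, and $nh^2<j^2$ on $E_{ji}$.
{\bf (End of Proof)}

\medskip
We note one consequence of (a).
If $\nu$ is a probability measure on $\{h(w,\cdot)\le Rr\}$, then $\KL(p_w^n\|Z_\nu)\le CR^2$ by convexity.
The negative part of $\ln(p_w^n/Z_\nu)$ has mean at most one.
Therefore,
\begin{align}
P_w\big(p_w^n/Z_\nu>e^s\big)\le(CR^2+1)/s\qquad(s>0).\label{eq:tight}
\end{align}

\subsection*{Proof of Lemmas \ref{lem:weight} and \ref{lem:free}}
By Eq.~\ref{eq:dens} and Jensen's inequality, every integrable function $\hat\Lambda$ of $S$ satisfies
\begin{align*}
D_{n,B}(w)=\tfrac12E_\varphi\big|\Lambda_w-E_\varphi[\Lambda_w|S]\big|\le E_\varphi|\Lambda_w-\hat\Lambda|.
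\end{align*}
Take $\hat\Lambda=B^{-1}\sum_bf(w_b)$.
Given $X$, it has mean $Z_{f\varphi}/Z$ and variance at most $Z_{f^2\varphi}/(BZ)$.
Integrating its absolute bias and its standard deviation against $Z$ proves Lemma \ref{lem:weight}.

For Lemma \ref{lem:free}, apply Lemma \ref{lem:geom}(c) with $E=W$, $R=2$ and $\nu$ proportional to $f^2\varphi$.
For Eq.~\ref{eq:ball}, let $f$ be the indicator of the ball of radius $\delta r$, divided by $V_w(\delta r)$, and use $\|p_w^n-p_{w'}^n\|_1\le2\sqrt n\,h(w,w')$.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:fixed}}
Write $V=V_{w^*}$ and use the charts of Eq.~\ref{eq:form1}, in which $h(g(u),w^*)\asymp u^k$.
At least one chart has $k\ne0$.
For such charts, let
\begin{align*}
V^g(\rho)=\int_{[0,1]^d}1\{u^k\le\rho\}\,u^\beta du.
\end{align*}
Halving a coordinate with $k_i\ge1$ shows that $V^g(2\rho)\le CV^g(\rho)$.
The charts with $k=0$ contribute to $V(\rho)$ only when $\rho\ge c$.
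Thus $V(\rho)\asymp\max_gV^g(\rho)$, and
\begin{align}
V(jr)\le Cj^CV(r)\quad(j\ge1),\qquad
\bar Z_n(w^*)\le\sum_{j\ge1}e^{-(j-1)^2/2}V(jr)\le CV(r).\label{eq:doubling}
\end{align}

Next, we construct $f$.
Choose a chart that maximizes $V^g(r)$, and order the coordinates so that $k_1\ge1$.
Write $u=(u_1,u')$ and $k=(k_1,k')$.
For a small constant $c$, define
\begin{align*}
\rho(u')=c\min\big\{1,(r/u'^{k'})^{1/k_1}\big\},\qquad U=\{u\in(0,1)^d:u_1<\rho(u')\}.
\end{align*}
Up to a null set, $U$ is the image of $\{u^k\le r\}$ under $u_1\mapsto cu_1$, so that $\int_Uu^\beta du\asymp V(r)$.
If $c$ is small enough, $u^kA(u)$ is holomorphic in $u_1$ and has norm at most $r$ for complex $|u_1|\le2\rho(u')$.
In particular, $g(U)$ lies within Hellinger distance $r$ of $w^*$.
By Eq.~\ref{eq:product}, the $L^1$-valued function
\begin{align*}
G_{u'}(z)=p^n_{g(z\rho(u'),u')}\qquad(0\le z\le1)
\end{align*}
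extends holomorphically to $|z|\le2$ with norm at most $\sqrt e$, and $G_{u'}(0)=p_{w^*}^n$.
By Cauchy's estimate, it is within $\sqrt e\,2^{-\ell}$ of its Taylor polynomial of degree $\ell$ on $[0,1]$.

Let $J_0,J_1,\dots$ be the orthonormal polynomials for the density $(\beta_1+1)z^{\beta_1}$ on $[0,1]$.
They are Jacobi polynomials, and their supremum norms grow at most polynomially in the degree \citep[Theorem 7.32.1]{Szego75}.
Hence $\kappa(z)=\sum_{j\le\ell}J_j(0)J_j(z)$ satisfies $|\kappa|\le C\ell^\gamma$.
For every polynomial $P$ of degree at most $\ell$, the integral of $\kappa P$ against this density is $P(0)$.
It follows that
\begin{align}
\bigg\|\int_0^1\kappa(z)G_{u'}(z)(\beta_1+1)z^{\beta_1}dz-p_{w^*}^n\bigg\|_1\le C\ell^\gamma2^{-\ell}.\label{eq:extrap}
\end{align}

Let $f\varphi$ be the image under $g$ of the signed measure
$\kappa(u_1/\rho(u'))\,1_U(u)u^\beta du\big/\int_Uu^\beta du$.
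Then $f$ is supported in $g(U)$ and $|f|\le C\ell^\gamma/V(r)$, so $\int f^2d\varphi\le C\ell^{2\gamma}/V(r)$.
Under the normalized measure $1_Uu^\beta du$, the variable $u_1/\rho(u')$ has the density $(\beta_1+1)z^{\beta_1}$ given $u'$.
Averaging Eq.~\ref{eq:extrap} over $u'$ gives $\|Z_{f\varphi}-p_{w^*}^n\|_1\le C\ell^\gamma2^{-\ell}$.
Lemma \ref{lem:free} and Eq.~\ref{eq:doubling} now yield
\begin{align*}
D_{n,B}(w^*)\le C\ell^\gamma(2^{-\ell}+B^{-1/2}).
\end{align*}
There are finitely many charts, so $C$ and $\gamma$ can be chosen independently of $n$.
We take $\ell=\lceil\log_2B\rceil$.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:threshold}}
The two-point distribution of the component means has the mean $\mu$, the variance $v=a(1-a)\Delta^2$, and the third central moment $y=v\tau$, where $\tau=(1-2a)\Delta$.
For unit-variance mixtures with $K$ components and bounded means, the Hellinger distance is equivalent to the distance between the first $2K-1$ moments of the mixing distributions \citep{Doss23}.
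Therefore,
\begin{align}
h(w,w')\asymp|\mu-\mu'|+|v-v'|+|y-y'|.\label{eq:moments}
\end{align}
We have $\Delta^2=\tau^2+4v$, and the Jacobian of $(a,\Delta)\mapsto(v,\tau)$ is $\Delta^2$.
Thus the prior density of $(v,y)$ is proportional to
\begin{align*}
v^{\eta-2}(y^2/v^2+4v)^{-\eta}\quad\text{on}\quad
\Omega=\{0\le v\le1/4,\ |y|\le v\sqrt{1-4v}\},
\end{align*}
and $\Omega$ is convex.
Define the decreasing function $\omega(\rho)=\int_0^1(\tau^2+\rho)^{-\eta}d\tau$.
For $\rho\le1$, it is of order $1$, $\ln(2/\rho)$ and $\rho^{1/2-\eta}$ in the three cases, so that $\omega(r)\asymp B_n^*$.
The marginal density of $v$ is $\asymp v^{\eta-1}\omega(v)$ for $v\le1/8$, which gives
\begin{align}
\varphi(v\le\rho)\asymp\rho^\eta\omega(\rho)\qquad(0<\rho\le1).\label{eq:marginal}
\end{align}

{\it Part (i).}
Fix $(v_0,y_0)\in\Omega$ and $\rho\le1$.
Let $M(\rho)$ be the prior mass of the square $\{|v-v_0|\le\rho,\ |y-y_0|\le\rho\}$, and put
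\begin{align*}
\Theta=\frac{(|y_0|+\rho)^2}{(v_0+\rho)^2}+v_0+\rho,\qquad
N(\rho)=\rho^2(v_0+\rho)^{\eta-2}\Theta^{-\eta}.
\end{align*}
We claim that
\begin{align}
cN(\rho)\le M(\rho)\le C\omega(\rho)N(\rho).\label{eq:square}
\end{align}
For the lower bound, fix a closed disc $\Omega_0$ in the interior of $\Omega$.
The set $(1-\rho/2)(v_0,y_0)+(\rho/2)\Omega_0$ lies in $\Omega$ and in the square, and its area is $\asymp\rho^2$.
On this set, $v\asymp v_0+\rho$ and $y^2/v^2+4v\le C\Theta$.

For the upper bound, suppose first that $v_0\le2\rho$.
Since $|y_0|\le v_0$, we have $N(\rho)\asymp\rho^\eta$, and Eq.~\ref{eq:marginal} applies.
Now let $v_0>2\rho$, so that $v\asymp v_0$ on the square.
If $|y_0|>2\rho$ or $v_0^3\ge\rho^2$, then $y^2/v^2+4v\ge c\Theta$ on the square, and $M(\rho)\le CN(\rho)$.
In the remaining case, $\Theta\asymp\rho^2/v_0^2$ and
\begin{align*}
M(\rho)\le C\rho v_0^{\eta-2}\int_0^{3\rho}(y^2/v_0^2+v_0)^{-\eta}dy
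\le CN(\rho)\,\omega(v_0^3/\rho^2)\le CN(\rho)\,\omega(\rho).
\end{align*}
This proves Eq.~\ref{eq:square}.

From its definition, $N(\rho')\le(\rho'/\rho)^CN(\rho)$ for $\rho\le\rho'$.
The coordinate $\mu$ is independent and uniform.
By Eqs.~\ref{eq:moments} and \ref{eq:square}, there is thus $d_2$ such that, for all $w$, $j\ge1$ and $\delta\le1$,
\begin{align*}
V_w(jr)\le C(j/\delta)^{d_2}\omega(r)V_w(\delta r).
\end{align*}
Radii larger than a constant are covered because their balls have mass $\asymp1$.
Summing over $j$ gives $\bar Z_n(w)\le C\delta^{-d_2}B_n^*V_w(\delta r)$.
For $B\ge B_n^*$, we use Eq.~\ref{eq:ball} with $\delta=(B_n^*/B)^{1/(d_2+2)}$; otherwise the claim is trivial.

{\it Part (ii).}
Let $w^*=(0,0,0)$, so that $p_{w^*}$ is the standard Gaussian density.
Let $H_j$ be the orthonormal Hermite polynomials, and put $\xi_j=r\sum_iH_j(x_i)$.
The mean of $H_j$ under $p_w$ is the $j$th moment of the mixing distribution divided by $\sqrt{j!}$.
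For an integer $m\ge3$ to be chosen, let $T=(\xi_1,\dots,\xi_{m-1})$.
Under $P_{w^*}$, let $X'$ be a conditionally independent copy of $X$ given $T$.
We first show that $X$ and $X'$ give almost the same posterior.

Let $\Gamma_w=p_w^n(X)/p_{w^*}^n(X)$, let $\Gamma_w'$ be the same ratio at $X'$, and put $s^2=n(\mu^2+v^2)$.
By Eq.~\ref{eq:moments} and Lemma \ref{lem:geom}(a), $E_{w^*}\Gamma_w^2\le e^{Cs^2}$.
For fixed $t_0>0$, define the $T$-measurable event $\mathcal G=\{|\xi_1|\le t_0,\ |\xi_2|\le t_0\}$ and
\begin{align*}
I(w)=E_{w^*}\Big[1_{\mathcal G}\big(\sqrt{\Gamma_w}-\sqrt{\Gamma_w'}\big)^2\Big].
\end{align*}
Under $P_w$, one of $\xi_1$ and $\xi_2$ has a mean of absolute value at least $s/2$.
Their summands are uniformly subexponential, and $s\le2\sqrt n$.
Bernstein's inequality gives
\begin{align}
I(w)\le2P_w(\mathcal G)\le C_{t_0}e^{-c_1s^2},\label{eq:I1}
\end{align}
where $c_1$ does not depend on $t_0$ or $m$.

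For a second bound, note that $\ln(p_w/p_{w^*})(x)$ is an affine function of $x$ plus $\ln(1-a+ae^z)$, where $z=\Delta x+z_0$ and $|z_0|\le2$.
With $\sigma=ae^z/(1-a+ae^z)$, its $m$th derivative is $\Delta^m\sigma(1-\sigma)$ times a fixed polynomial in $\sigma$.
Also, $\sigma(1-\sigma)\le a(1-a)e^{|z|}$.
The remainder after the Taylor polynomial of degree $m-1$ at $x=0$ is therefore at most $C_mv\Delta^{m-2}|x|^me^{|x|}$.
The sum of the polynomial over the sample is a function of $T$, and it cancels in $\ln\Gamma_w-\ln\Gamma_w'$, as does the mean of the remainder.
Hence
\begin{align*}
\big(E_{w^*}[(\ln\Gamma_w-\ln\Gamma_w')^2]\big)^{1/2}\le C_m\sqrt n\,v\Delta^{m-2}\le C_ms\Delta^{m-2}.
\end{align*}
Since $(\sqrt\Gamma-\sqrt{\Gamma'})^2\le(\Gamma+\Gamma')|\ln\Gamma-\ln\Gamma'|$, the Cauchy--Schwarz inequality gives
\begin{align}
I(w)\le C_me^{c_2s^2}\Delta^{m-2},\label{eq:I2}
\end{align}
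where $c_2$ does not depend on $t_0$ or $m$.

Take the geometric mean of Eqs.~\ref{eq:I1} and \ref{eq:I2}, with the weight $\theta=c_1/(2c_1+2c_2)$ on the latter, and fix $m$ such that $\theta(m-2)\ge2\eta$.
Then $I(w)\le Ce^{-c_1s^2/2}\Delta^{2\eta}$.
Integration over $\mu$ gives a factor $Cr$, and integration over $a$ gives a factor $C(r/\Delta^2)^\eta$.
Thus $\int I\,d\varphi\le Cr^{1+\eta}$.
Since $P_{w^*}(\mathcal G^c)\le2/t_0^2$ and $t_0$ is arbitrary,
\begin{align*}
\int\big(\sqrt{\Gamma_w}-\sqrt{\Gamma_w'}\big)^2d\varphi=O_p(r^{1+\eta}).
\end{align*}
By Eq.~\ref{eq:marginal}, the set $\{|\mu|\le r,\ v\le r\}$ has prior mass $\asymp r^{1+\eta}B_n^*$.
Eq.~\ref{eq:tight}, applied to the prior conditioned on this set, shows that $(\int\Gamma_wd\varphi)^{-1}=O_p(r^{-1-\eta}/B_n^*)$.
The squared Hellinger distance between the posteriors consequently satisfies
\begin{align}
h(\pi_X,\pi_{X'})^2\le\frac{4\int(\sqrt{\Gamma_w}-\sqrt{\Gamma_w'})^2d\varphi}{\int\Gamma_wd\varphi}=O_p(1/B_n^*).\label{eq:postclose}
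\end{align}

Let $S'$ consist of $B$ draws from $\pi_{X'}$.
Since $B/B_n^*\to0$, Eq.~\ref{eq:postclose} implies that the laws of $(X,S)$ and $(X,S')$ are within $o(1)$ in total variation.
Given $T$, the draws $S'$ are independent of $X$.
Now, the central limit theorem holds in total variation whenever some partial sum has a density \citep[Prohorov's theorem; for vectors, see][]{BallyCaramellino16}.
This applies to $(H_1,\dots,H_m)$, because the Jacobian of the sum of $m$ terms is a nonzero multiple of a Vandermonde determinant.
So $(T,\xi_m)$ converges in total variation to a standard Gaussian vector.
It follows that the law of $(\xi_m,S)$ under $P_{w^*}$ is within $o(1)$ of the product of the standard Gaussian and the law of $S$.
By Theorem \ref{th:fixed} and $B\to\infty$, the same holds under $Q_{w^*}$.
In other words, the law of $\xi_m$ on a copy, given $S$, converges to the standard Gaussian in $P_{w^*}$-probability.

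Finally, let $w_n^*=(0,\lambda r,1)$ for a fixed $\lambda>0$.
Since $E_{w^*}\Gamma_{w_n^*}^2$ is bounded, the last convergence also holds in $P_{w_n^*}$-probability.
On the data, however, $\xi_m$ has a mean tending to $\lambda/\sqrt{m!}$ and a variance bounded independently of $\lambda$.
Letting $n\to\infty$ and then $\lambda\to\infty$, we see that the probability that the data rank first tends to one.
Since $L$ is arbitrary, Eq.~\ref{eq:calib} gives $\sup_wD_{n,B}(w)\to1$.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:uniform}}
Choose a maximal set of centers $o_1,\dots,o_N\in W$ whose mutual Hellinger distances exceed $r$.
The balls $U_i=\{h(o_i,\cdot)\le r\}$ cover $W$.
Put $\ell=\lceil\log_2B\rceil$.

First, we show that each ball is close to a linear space of small dimension.
By Eq.~\ref{eq:form2}, for every $w\in U_i$ there are a chart and a point $(y,u)$ in the fixed box $[0,C]\times[0,1]^{2d}$, with $y=u^k/r$, such that
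\begin{align*}
p_w^n=G(y,u),\qquad G(y,u)=\big(p_{o_i}+ryA(u)\sqrt{\lp}\big)^{\otimes n}.
\end{align*}
We now treat $y$ and $u$ as free variables.
By Eq.~\ref{eq:product}, $G$ is holomorphic and has $L^1$ norm at most $C$ at all complex points within distance $2c$ of the box, in the maximum norm.
Here $c$ and $C$ do not depend on $i$ or $n$.
Cover the box by a bounded number of cubes of half-side $c$ with centers in the box.
Cauchy's estimate on the lines through a center shows that, on that cube, $G$ is within $C2^{-\ell}$ of its Taylor polynomial of total degree $\ell$.
The coefficients of these polynomials, over all cubes and charts, span a real linear space of dimension at most $M=C(\ell+1)^{2d+1}$.
Thus every $w\in U_i$ has an approximation $\tilde p_w$ in this space with $\|p_w^n-\tilde p_w\|_1\le C2^{-\ell}$.

Next, we select an approximate barycentric spanner \citep{AwerbuchKleinberg08}.
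The set $\{\tilde p_w:w\in U_i\}$ is bounded.
Choose from it a basis of its span whose determinant, in absolute value, is at least half of the supremum.
Let $z_{i1},z_{i2},\dots\in U_i$ be the corresponding parameters; there are at most $M$ of them.
By Cramer's rule, each $\tilde p_w$ equals $\sum_j\lambda_j\tilde p_{z_{ij}}$ with $|\lambda_j|\le2$.
Hence
\begin{align}
\Big\|p_w^n-\sum_j\lambda_jp_{z_{ij}}^n\Big\|_1\le CM2^{-\ell}.\label{eq:span}
\end{align}

The prior chooses $i$ uniformly from $\{1,\dots,N\}$, and then one of the points $z_{ij}$ uniformly.
By Lemma \ref{lem:geom}(b), at most $CR^{d_1}$ centers lie within $(R+1)r$ of any parameter, for $R\ge1$.
Therefore, for all $w$,
\begin{align}
V_w(2r)\ge1/N,\qquad V_w(Rr)\le CR^{d_1}/N,\qquad\bar Z_n(w)\le C/N.\label{eq:net}
\end{align}
For $w\in U_i$, let $f\varphi=\sum_j\lambda_j\delta_{z_{ij}}$.
Each $z_{ij}$ is within $2r$ of $w$ and has prior mass at least $1/(NM)$, so that $\int f^2d\varphi\le4M^2N$.
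The factor $N$ cancels in Lemma \ref{lem:free}, and Eq.~\ref{eq:span} gives $D_{n,B}(w)\le CM(2^{-\ell}+B^{-1/2})$.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:power}}
Let $\psi$ be the indicator that the competing test rejects.
Put the data and the competitor's copies in a list in random order, and let $X'$ be an independently and uniformly chosen entry.
For an exactly exchangeable law, the positions of $X$ and $X'$ are independent and uniform given the list, and at most a fraction $\alpha$ of the positions lead to rejection.
Therefore, under every $w$, the laws of $(X,X')$ and $(X',X)$ are within $2\delta_n$, and
\begin{align}
E_w[(\psi-\alpha)f(X')]\le\delta_n\quad\text{for every }f\text{ with values in }[0,1].\label{eq:competitor}
\end{align}

For $R\ge2$, let $U_R=\{h(w_n^*,\cdot)\le Rr\}$, let $\varphi_R$ be the prior conditioned on $U_R$, and let $E_R$ be the expectation when the true parameter follows $\varphi_R$.
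By Eq.~\ref{eq:doubling} or Eq.~\ref{eq:net}, $\varphi(U_R)\le CR^C\varphi(U_2)$.
Let $Z'$ be the integral of $p_w^n$ over $U_{R'}^c$ with respect to $\varphi$.
Since $Z^2\ge\varphi(U_R)Z_{\varphi_R}Z'$, Lemma \ref{lem:geom}(c) gives
\begin{align}
E_R[\pi_X(U_{R'}^c)]=\int\frac{Z_{\varphi_R}Z'}{Z}dX
\le C_R\bigg(\frac1{\varphi(U_R)}\int_{U_{R'}^c}e^{-nh(w_n^*,w)^2/2}\varphi(dw)\bigg)^{1/2}.\label{eq:contract}
\end{align}
This tends to zero as $R'\to\infty$, uniformly in $n$.

When $w$ follows $\varphi_{R'}$, the laws of $(w,X,X')$ and $(w,X',X)$ are within $2\delta_n$.
Comparing the conditional laws of the first coordinate, we obtain
\begin{align*}
E_{R'}\big[\TV\big(\pi_X(\cdot|U_{R'}),\pi_{X'}(\cdot|U_{R'})\big)\big]\le4\delta_n.
\end{align*}
For fixed $R'>R$, we have $\varphi_R\le C_{R'}\varphi_{R'}$, so the same distance tends to zero under $E_R$.
Eq.~\ref{eq:contract} also holds for $X'$, up to $2\delta_n$.
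Letting $n\to\infty$ and then $R'\to\infty$, we find that $E_R[\TV(\pi_X,\pi_{X'})]\to0$.

Let $\bar\psi=E_\varphi[\psi|S]$.
Under $P_\varphi$ conditioned on $w_1\in U_R$, the draw $w_1$ follows $\varphi_R$, the data follow $p^n_{w_1}$, and the other draws follow $\pi_X$.
We replace the other draws by draws from $\pi_{X'}$ and apply Eq.~\ref{eq:competitor} for each value of $w_1$.
This gives
\begin{align*}
E_\varphi[(\bar\psi-\alpha)_+\,|\,w_1\in U_R]
&=E_\varphi[(\psi-\alpha)1\{\bar\psi>\alpha\}\,|\,w_1\in U_R]\\
&\le B\,E_R[\TV(\pi_X,\pi_{X'})]+\delta_n\to0.
\end{align*}
On $\{w_1\in U_R\}$, the density of $P_{w_n^*}$ with respect to this conditioned law is $\varphi(U_R)p_{w_n^*}^n/Z\le p_{w_n^*}^n/Z_{\varphi_R}$, which is bounded in probability by Eq.~\ref{eq:tight}.
Moreover, Eqs.~\ref{eq:tight} and \ref{eq:contract}, applied to $\varphi_2$, show that $\sup_nP_{w_n^*}(w_1\notin U_R)\to0$ as $R\to\infty$.
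Hence $(\bar\psi-\alpha)_+\to0$ in $P_{w_n^*}$-probability, and by contiguity also under $q_n$.

The test $\psi\min\{1,\alpha/\bar\psi\}$ thus has power $\Pi_n-o(1)$, and its conditional level given $S$ under $P_\varphi$ is at most $\alpha$.
The joint law under the alternative has the density $q_n/Z$ with respect to $P_\varphi$.
By the Neyman--Pearson lemma, applied given $S$, the Bayes resampling test with this statistic is at least as powerful.
{\bf (End of Proof)}

\subsection*{Proof of Lemma \ref{lem:lower}}
Let $N=2^{d/2}$, and let $\mu(w)\in R^N$ be the mean, so that $|\mu(w)|\le1$.
In this proof, $x_j$ denotes a coordinate of the single observation $x$.
The model contains the mean $0$ and all the coordinate vectors; we denote these parameters by the subscripts $0$ and $j$.
Since $\sum_j\mathrm{Var}(\mu_j|x)\le1$ for the posterior, some $j$ satisfies $E_0\mathrm{Var}(\mu_j|x)\le1/N$.

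Under $P_0$, the logarithmic derivative in $x_j$ of the joint density of $(x,S)$ is
\begin{align*}
-x_j+\sum_b\big(\mu_j(w_b)-E[\mu_j|x]\big),
\end{align*}
and its second moment is at most $1+B/N$.
An integrable smooth function of one variable is bounded by half of the $L^1$ norm of its derivative.
Applying this in $x_j$, we obtain for every function $\hat x$ of $S$
\begin{align*}
P_0(|x_j-\hat x|\le\delta)\le\delta\sqrt{1+B/N}.
\end{align*}
Take $\delta=\frac14(1+B/N)^{-1/2}$.
Then $P_0(x_j\ge0,\ |x_j-\hat x|>\delta)\ge1/4$.

Now $\Gamma=dP_j/dP_0=e^{x_j-1/2}$, while $\hat\Gamma=dQ_j/dQ_0$ is a function of $S$, which we write as $e^{\hat x-1/2}$.
On the event above,
\begin{align*}
\frac{|\Gamma-\hat\Gamma|}{1+\hat\Gamma}
\ge(1-e^{-\delta})\frac{\max(\Gamma,\hat\Gamma)}{1+\max(\Gamma,\hat\Gamma)}
\ge\frac{1-e^{-\delta}}{1+\sqrt e}\ge\frac\delta4.
\end{align*}
Since $(\Gamma-\hat\Gamma)dP_0=(dP_j-dQ_j)-\hat\Gamma(dP_0-dQ_0)$, it follows that
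\begin{align*}
\frac\delta{16}\le E_0\bigg[\frac{|\Gamma-\hat\Gamma|}{1+\hat\Gamma}\bigg]
\le2\TV(P_j,Q_j)+2\TV(P_0,Q_0)\le4\sup_wD_{1,B}(w).
\end{align*}
{\bf (End of Proof)}

\end{document}
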